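# On the Number of Small Gradients of the BFGS Method for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex function that is bounded below and has a Lipschitz gradient, BFGS with an Armijo–Wolfe line search is known to reduce the smallest of its first $k$ gradient norms at the rate $\mathcal O(k^{-1/2})$. We determine how rare small gradients can be under these assumptions. In every infinite run, at least $\log_2k-\mathcal O(1)$ of the first $k$ gradients have norm below any fixed $\varepsilon>0$. Conversely, we construct such a function on $\mathbb R^3$, attaining its minimum, for which only $\mathcal O(\log k)$ of them have norm below one. Hence the best-iterate guarantee has no analogue, at any rate, for the last iterate, a uniformly random iterate, or the mean gradient norm. The example starts from $B_0=LI$, and its steps are exact and satisfy the Armijo–Wolfe conditions. Its initial sublevel set is unbounded, which is unavoidable. In the plane, exact Armijo–Wolfe steps force the gradients to zero, but even the second smallest gradient norm has no uniform complexity bound.

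**Keywords:** Quasi-Newton methods; BFGS; Smooth convex optimization; Last-iterate convergence; Lower bounds.

**Mathematics Subject Classification (2020):** 90C25, 90C53.

## 1 Introduction

Powell [10] proved global convergence of BFGS for twice continuously differentiable convex functions with compact sublevel sets. Byrd and Nocedal [2] later introduced the trace-log-determinant potential, which also underlies explicit rates for strongly convex functions [7]. Ding, Jin, Yang and Zhou [6] recently showed that convexity, $L$-smoothness and boundedness from below already give
$$\min_{i<k}\|\nabla f(x_i)\|=\mathcal O(k^{-1/2}).$$
They also showed that the exponent is sharp when the dimension may grow with $k$.

This bound concerns one iterate out of $k$. For gradient descent with the same line search the distinction hardly matters, since the squared gradient norms are summable. For BFGS, the known counterexamples do not address it. Those of Dai [3, 4], Mascarenhas [8] and Diao [5] are nonconvex, and the convex ones of Xie [13] are nonsmooth.

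This note shows that the minimum over iterates is essential and quantifies how essential it is. Let
$$N_\varepsilon(k):=\#\{0\le i<k:\ \|\nabla f(x_i)\|<\varepsilon\}.$$
Under the assumptions of [6], every infinite run satisfies $N_\varepsilon(k)\ge\log_2k-\mathcal O(1)$, with a run-dependent constant (Theorem 3.1). Our main result is a single function on $\mathbb R^3$ for which $N_1(k)=\mathcal O(\log k)$ (Theorem 4.1). Its gradients have norm at least one on a set of iterations of density one. Section 5 shows that, for exact steps, three is the least dimension in which the gradients can fail to vanish. It also gives planar runs of any finite length with only one small gradient.

## 2 Algorithm setup and key lemmas

Let $f:\mathbb R^d\to\mathbb R$ be convex, bounded below and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Then [9, Theorem 2.1.5]
$$f(x')-f(x)-\nabla f(x)^\top(x'-x)\ge\tfrac1{2L}\|\nabla f(x')-\nabla f(x)\|^2.\tag{1}$$
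Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\Delta_k=f(x_k)-\inf f$. Starting from $B_0\succ0$, and while $g_k\neq0$, BFGS sets
$$s_k=-\alpha_kB_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{y_k^\top s_k}.$$
Let $\delta_k:=-g_k^\top s_k>0$. The step size $\alpha_k>0$ must satisfy
$$f(x_{k+1})\le f(x_k)-c_1\delta_k\quad\text{(A)},\qquad\qquad g_{k+1}^\top s_k\ge-c_2\delta_k\quad\text{(W)},$$
where $0<c_1<c_2<1$ and $c_1<1/2$. A step is *exact* if $g_{k+1}^\top s_k=0$. Define
$$\Psi_k:=\operatorname{tr}(B_k/L)-d-\log\det(B_k/L)\ge0.$$

**Lemma 2.1 (One-step estimates).** *Along any run, $\sum_k\delta_k\le\Delta_0/c_1$, $\|y_k\|^2\le Ly_k^\top s_k$, and*
$$e^{\Psi_{k+1}}\le\frac{L\delta_k}{(1-c_2)\|g_k\|^2}\,e^{\Psi_k},\qquad\|s_k\|\le\frac{2\delta_k}{\|g_k\|}\,e^{\Psi_k/2}.\tag{2}$$

*Proof.* The first two claims follow from (A) and (1). The proof of [6, Lemma 2.3] gives
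$$\Psi_{k+1}-\Psi_k\le\log\frac{L\delta_k^2}{\|g_k\|^2\,y_k^\top s_k},$$
and (W) gives $y_k^\top s_k\ge(1-c_2)\delta_k$. This proves the first part of (2).

Let $x\ge y$ be the extreme eigenvalues of $B_k/L$. Then
$$\frac{\|s_k\|^2\|g_k\|^2}{\delta_k^2}=\frac{\|s_k\|^2\|B_ks_k\|^2}{(s_k^\top B_ks_k)^2}\le\frac xy.$$
If $d=1$, this ratio is one. Otherwise $\Psi_k\ge\log(x/y)+x-2\log x-2\ge\log(x/y)-\log4$. ∎

The first assertion of the next lemma is the smooth convex interpolation theorem [1, 12].

**Lemma 2.2 (Interpolation).** *Let $(x_k,g_k,f_k)$ be a finite or countable family such that*
$$\Gamma_{pq}:=f_q-f_p-g_p^\top(x_q-x_p)-\tfrac1{2L}\|g_p-g_q\|^2\ge0\quad\text{for all }p,q.$$
*There is a convex $L$-smooth $f$ with $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and $\inf f=\inf_k\big(f_k-\|g_k\|^2/(2L)\big)$.*

*Moreover, suppose that $\inf_{q\ne p}\Gamma_{pq}>0$, that $g_p^\top s=0$, and that the numbers $g_j^\top s$ take both signs. Then $x_p$ is the only minimizer of this $f$ on $x_p+\mathbb Rs$.*

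*Proof.* Put $H_k(g)=g^\top x_k-f_k+\|g-g_k\|^2/(2L)$ and $H=\sup_kH_k$. Since $H_q(g_p)=H_p(g_p)-\Gamma_{pq}$, we have $H(g_p)=g_p^\top x_p-f_p$ and $x_p\in\partial H(g_p)$. The function $H$ is proper, closed and $1/L$-strongly convex. Its conjugate $f$ therefore interpolates the data and is $L$-smooth, with $\inf f=-H(0)$.

For $\tau\ne0$, choose $j$ with $\tau g_j^\top s>0$, and put $g=(1-\eta)g_p+\eta g_j$. For $q\ne p$, convexity gives $H_q(g)\le(1-\eta)(H(g_p)-\Gamma_{pq})+\eta H(g_j)$. Thus $H(g)=H_p(g)$ for small $\eta>0$, and
$$f(x_p+\tau s)\ge g^\top(x_p+\tau s)-H(g)=f_p+\eta\tau g_j^\top s-\mathcal O(\eta^2)>f_p.\qquad∎$$

**Lemma 2.3 (Exact steps).** *Let $B_k=g_kg_k^\top/h_k+D_k\succ0$ with $h_k>0$. Suppose that*
$$D_k\sigma_k=0,\qquad\sigma_k^\top g_k=-1,\qquad\sigma_k^\top g_{k+1}=0.$$
*For any $\delta_k>0$, the step $s_k=\delta_k\sigma_k$ is a positive multiple of $-B_k^{-1}g_k$, and $B_{k+1}=D_k+y_ky_k^\top/\delta_k\succ0$.*

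*Proof.* Substitute $B_ks_k=-(\delta_k/h_k)g_k$ and $y_k^\top s_k=\delta_k>0$ into the update. ∎

Our examples use such steps and prescribe $f_{k+1}=f_k-\delta_k/2$. Conditions (A) and (W) then hold for all admissible $c_1,c_2$. For $p<q$, Lemma 2.2 requires both of the following to be at least $\|g_p-g_q\|^2/(2L)$:
$$P_{pq}:=\sum_{k=p}^{q-1}\delta_k\big(-\sigma_k^\top g_p-\tfrac12\big),\qquad Q_{pq}:=\sum_{k=p}^{q-1}\delta_k\big(\sigma_k^\top g_q+\tfrac12\big).\tag{3}$$

Both examples are built on one planar recursion. Given positive numbers $\rho_k$ with $\rho_{k+1}\ne\rho_k$, set $\varphi_0=-1$, $\theta_0=2$ and
$$\varphi_{k+1}=\varphi_k+\theta_k,\quad\theta_{k+1}=\frac{\rho_k\theta_k}{\rho_{k+1}-\rho_k},\quad z_k=\rho_k(1,\varphi_k),\quad\lambda_k=\frac{(-\varphi_{k+1},1)}{\rho_k\theta_k}.\tag{4}$$
Then $z_0\perp z_1$, and direct substitution gives
$$\lambda_{kj}:=\lambda_k^\top z_j=\frac{\rho_j(\varphi_j-\varphi_{k+1})}{\rho_k\theta_k},\qquad z_{k+1}-z_k=\frac{z_{k+2}}{b_k},\qquad b_k:=\frac{\rho_{k+2}}{\rho_{k+1}-\rho_k}.\tag{5}$$
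In particular, $\lambda_{kk}=-1$ and $\lambda_{k,k+1}=0$.

## 3 Small gradients occur at least logarithmically often

**Theorem 3.1.** *Let $f$ be convex, $L$-smooth and bounded below. For every infinite BFGS run satisfying (A) and (W), and every $\varepsilon>0$, there is a constant $C$ such that $N_\varepsilon(k)\ge\log_2k-C$ for all $k\ge1$.*

*Proof.* If $\Delta_k\to0$, then $\|g_k\|^2\le2L\Delta_k\to0$ and the claim is immediate. Otherwise there are $\bar x$ and $c>0$ with $f(x_k)-f(\bar x)\ge c$ for all $k$. By convexity, $R_k:=\|x_k-\bar x\|\ge c/\|g_k\|$.

Put $U_k=e^{\Psi_k/2}\ge1$ and $M_k=R_k+U_k$. Since $\delta_k\to0$, (2) provides $k_0$ such that
$$\|s_k\|+U_{k+1}\le\min\{c,\varepsilon/2\}\,\frac{U_k}{\|g_k\|}\qquad(k\ge k_0).$$
Thus $M_{k+1}\le R_k+R_kU_k\le M_k^2$ for every $k\ge k_0$. If also $\|g_k\|\ge\varepsilon$, then $M_{k+1}\le M_k$ and $U_{k+1}\le U_k/2$. It follows that
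$$\log_2U_j\le2^{N_\varepsilon(j)}\log_2M_{k_0}\qquad(j\ge k_0).$$

A stretch of consecutive indices with $\|g_i\|\ge\varepsilon$ that starts at $j\ge k_0$ has length at most $\log_2U_j$. Distinct maximal stretches have distinct values of $N_\varepsilon(j)$. Summing their lengths gives
$$k-k_0\le N_\varepsilon(k)+2^{N_\varepsilon(k)+1}\log_2M_{k_0},$$
which proves the claim. ∎

## 4 A matching example in three dimensions

**Theorem 4.1.** *There are constants $L,C_0>0$ and a convex $L$-smooth function $f:\mathbb R^3\to\mathbb R$, attaining its minimum, with the following properties. When BFGS with exact line search is started from $x_0=0$ and $B_0=LI$, every line minimizer is unique, every step satisfies (A) and (W) for all admissible $c_1,c_2$, and*
$$N_1(k)\le84\log k+C_0\qquad\text{for all }k\ge1.$$

Together with Theorem 3.1, this gives $N_\varepsilon(k)=\Theta(\log k)$ for every $\varepsilon\in(0,1]$.

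**Remark 4.2.** The initial sublevel set of this function is necessarily unbounded. Otherwise [6, Theorem 3.1] would give $\Delta_k\to0$, and hence $g_k\to0$. We do not claim that $f$ is twice differentiable.

The first two coordinates of the gradient will be tiny and will essentially follow (4). They pass through four-step blocks called *dips*. Each dip contains a very long step that creates slack in (3). This slack lets the third coordinate climb to one, stay there for exponentially many steps, and return to zero, while the total decrease of $f$ remains finite. A large entry of $B_k$ keeps the third coordinate almost decoupled from the others. Small oscillations at each summit build up that entry for the next climb.

Throughout this section, $\Lambda$ is a sufficiently large fixed integer. The letter $C$ denotes constants independent of $\Lambda$ and $L$.

### 4.1 The planar sequence

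For $m\ge1$, put
$$\ell_m=2^m,\qquad n_m=\Lambda2^m,\qquad T_m=\Lambda\ell_m^2,\qquad K_m=2\lceil1.1^{n_m}\rceil.$$
Partition the indices $k\ge0$ into consecutive dips $n=1,2,\dots$ of four indices each, with a *plateau* of $K_m$ indices inserted immediately after dip $n_m$. *Mountain* $m$ consists of this plateau and the dips with $|n-n_m|\le\ell_m$. The indices of a dip are written $o,o+1,o+2,o+3$ and have *types* $0,1,2,3$.

**Levels.** Given $r_0\in(0,1)$, set $r_{n+1}=r_n$ if dip $n$ or dip $n+1$ belongs to a mountain, and $r_{n+1}=r_n^{5/4}$ otherwise. The second case occurs in at least half of any initial segment of this recursion. Hence $\log(1/r_n)\ge1.11^n\log(1/r_0)$. Since $1.11>1.1$, we may fix $r_0$ so small that
$$r_n^{-1/40}\ge\Lambda n^2,\qquad r_{n_m}^{-1/8}\ge\prod_{i\le m}K_i^{4K_i}\qquad(n,m\ge1).\tag{6}$$
Let $(\beta_n,E_n)=(\ell_m^{-2},T_m)$ for dips in mountain $m$, and $(\beta_n,E_n)=(n^{-2},r_n^{-1/20})$ for all other dips. Put
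$$t_n=E_n\,r_{n-1}r_n/r_{n+1}.$$
By (6), $E_n\le r_n^{-1/20}$ for all $n$. Also $r_{n-1}\le r_n^{4/5}$ and $r_n/r_{n+1}\le r_n^{-1/4}$. Therefore
$$n^{-2}\le\beta_n\le1,\qquad\beta_nE_n\ge\Lambda,\qquad\Lambda r_{n-1}\le t_n\le r_n^{1/2}.\tag{7}$$
In mountain $m$ we have $r_{n-1}=r_n=r_{n+1}=r_{n_m}$ and $t_n=T_mr_{n_m}$.

**Decreases.** In dip $n$, set $\delta_k=\beta_n/10$ for type 2 and $\delta_k=\beta_n$ for the other types. On plateau $m$, set $\delta_k=K_m^{-2}$. Then $\sum_k\delta_k\le C$.

**Heights.** If dip $n$ belongs to mountain $m$, set
$$a_{o+1}=\dots=a_{o+4}=1-|n-n_m|/\ell_m.$$
For $k$ on plateau $m$, let $a_{k+1}-a_k$ alternate between $1/K_m$ and $-1/K_m$, starting with $1/K_m$. Since $K_m$ is even, the height returns to one. Set $a_k=0$ at all remaining indices. Thus $0\le a_k\le2$, $|a_{k+1}-a_k|\le\sqrt{\delta_k}$, and $a_k\ge1$ on every plateau.

**The numbers $\rho_k$.** Start (4) with $\rho_0=r_0$. In dip $n$, set
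$$(\rho_{o+1},\rho_{o+2},\rho_{o+3},\rho_{o+4})=\big(2t_n,\ t_n,\ r_n,\ (1+u_n)r_n\big),\qquad u_n:=\theta_{o+3}/\theta_o.$$
On plateau $m$, set $\rho_{k+1}=(1+K_m^{-3})\rho_k$, so that $\theta_{k+1}=K_m^3\theta_k$.

Within a dip, abbreviate $t=t_n$ and $r=r_n$. Induction using (4) and (7) gives $r_{n-1}\le\rho_o\le1.01r_{n-1}$ and
$$\theta_{o+1}=\frac{\rho_o\theta_o}{2t-\rho_o},\quad\theta_{o+2}=-2\theta_{o+1},\quad\theta_{o+3}=\frac{2t\,\theta_{o+1}}{t-r},\quad\theta_{o+4}=\theta_o,\tag{8}$$
$$r_{n-1}/t\le u_n\le2r_{n-1}/t\le2/\Lambda.$$
In particular, $\theta_k<0$ exactly at type 2.

Call an index *long* if it has type 0 or lies on a plateau. Along the long indices, $\theta_k$ is nondecreasing and at least $2$. If $l$ is long and $j\le l$, then $\rho_j\ge0.99\rho_l$.

Call $j<i$ *separated* if $[j,i)$ contains a long index. Two distinct indices that are not separated lie in a common set $\{o+1,\dots,o+4\}$. By (8), the values of $\varphi$ on this set lie in an interval of length $u_n\theta_o=u_n\theta_{o+4}$. Each long index borders at most two such sets. Hence, for separated $j<i$,
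$$0.99\,\Sigma\le\varphi_i-\varphi_j\le1.01\,\Sigma,\qquad\Sigma:=\sum_{l\in[j,i),\ l\text{ long}}\theta_l.\tag{9}$$

Suppose that $k$ lies in dip $n$ or on the plateau directly after it. Let $\mathcal I=\{i:n_i\le n\}$. There are at most $2n\prod_{\mathcal I}K_i$ long indices before $k$, each with $\theta_l\le2\prod_{\mathcal I}K_i^{3K_i}$. By (6) and (9),
$$|\varphi_k|\le6n\,r_n^{-1/8}\le r_n^{-1/4}.$$
Since $\rho_k\le2r_n^{1/2}$, we get $\|z_k\|\le4r_n^{1/4}$. Using (6) again,
$$\|z_k\|^2\le C\delta_k,\qquad\|z_{k+1}\|^2\le C\delta_k\qquad(k\ge0).\tag{10}$$

**Lemma 4.3 (Planar inequalities).**

1. *If $k$ is not of type 2, then $\lambda_{kj}\le-0.9$ for $j\le k$ and $\lambda_{kj}\ge-0.1$ for $j>k$.*
2. *If $k=o+2$, these bounds hold for $o<j\le o+4$. In addition, $|\lambda_{kj}|\le1.1|\lambda_{k-1,j}|$ for $j\le o$, and $|\lambda_{kj}|\le\lambda_{k+1,j}$ for $j>o+4$.*
3. *If $k=o+3$ in dip $n$, then $\lambda_{kj}\le-E_n/3$ for $j\le o$. Also $\lambda_{kj}\ge E_n/3$ whenever $j>o+4$ and $\rho_j\ge r_{n+1}$.*
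4. *Let $j$ lie in mountain $m$ with $a_j\ne0$, and let $i$ lie in mountain $m'\ge m$. If $j<i\le k$ or $k<i\le j$, then $|\lambda_{ki}|\le4T_{m'}(1+|\lambda_{kj}|)$.*
5. *If $k<i$ and $i$ lies in mountain $m$, then $|\lambda_{ki}|\le r_{n_m}^{-3}$.*

*Proof.* Equations (5) and (8) give the following values of $\lambda_{kj}$ within a dip.

| | $j=o+1$ | $j=o+2$ | $j=o+3$ | $j=o+4$ |
|---|---|---|---|---|
| $k=o$ | $0$ | $t/(2t-\rho_o)$ | $-r/(2t-\rho_o)$ | in $(0,1)$ |
| $k=o+1$ | $-1$ | $0$ | $-r/t$ | in $(0,1)$ |
| $k=o+2$ | $-1$ | $-1$ | $0$ | $-\rho_{o+4}/(t-r)$ |
| $k=o+3$ | $-(t+r)/r$ | $-1$ | $-1$ | $0$ |

Since $r/t\le1/\Lambda$, the table and $\lambda_{k,k+1}=0$ settle parts 1 and 2 when $j$ and $k+1$ are not separated.

Suppose that they are separated and $k$ is not of type 2. If $j>k$, then $\lambda_{kj}>0$ by (9). If $j\le k$, let $l$ be the last long index with $l\le k$. Then $j\le l$, and
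$$\lambda_{kj}\le-0.98\,\frac{\rho_l\theta_l}{\rho_k\theta_k}.$$
The fraction equals $1$ if $k$ is long and $1-\rho_o/(2t)$ for type 1. For type 3 it equals $\rho_o/(ru_n)\ge t/(2r)\ge E_n/2$. This proves part 1 and the first half of part 3. Under the hypotheses of the second half,
$$\lambda_{kj}\ge\frac{0.99\rho_j}{r_nu_n}\ge\frac{0.99\,r_{n+1}t_n}{2r_nr_{n-1}}\ge\frac{E_n}3.$$

The rest of part 2 follows from (9) and
$$|\rho_{o+2}\theta_{o+2}|=\rho_{o+1}\theta_{o+1}\ge2\rho_{o+3}\theta_{o+3}.$$

In part 4 we have $\rho_i\le2T_{m'}\rho_j$, and $i$ lies between $j$ and $k+1$. If $j$ and $k+1$ are separated, then (9) and the observation preceding it give $|\varphi_i-\varphi_{k+1}|\le2|\varphi_j-\varphi_{k+1}|$. The claim follows from (5). Otherwise $\lambda_{ki}$ is zero or is a table entry for a dip of mountain $m$, so its absolute value is at most $T_m+1$.

For part 5, use $\rho_i\le1$ and $|\varphi_i-\varphi_{k+1}|\le2r_{n_m}^{-1/4}$. By (8) and $u_n\ge r_{n-1}$, we also have $|\rho_k\theta_k|\ge2r_{n_m}^2$. ∎

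### 4.2 Adding the third coordinate

Identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$. Let $\mu_0=1$, $w_0=(0,0,1)$ and $\nu_1=0$. For scalars $\nu_2,\nu_3,\dots$ to be chosen, define
$$w_{k+1}=w_k+\nu_{k+1}z_{k+1},\qquad\mu_{k+1}=\mu_k-a_k\nu_{k+1},\qquad g_k=\mu_kz_k+a_kw_k.\tag{11}$$
The third coordinate of $g_k$ is $a_k$. With $\xi_k:=a_{k+1}-a_k$, equations (5) and (11) give
$$y_k=(\mu_k/b_k)\,z_{k+2}+\xi_kw_{k+1}.\tag{12}$$

**Lemma 4.4 (Lifting).** *Let $S_1=L\ge2T_1^7$. There are scalars $\nu_{k+2}$ and positive numbers $h_{k+2},S_{k+2}$, for $k\ge0$, such that*
$$\frac{y_ky_k^\top}{\delta_k}+S_{k+1}w_{k+1}w_{k+1}^\top=\frac{g_{k+2}g_{k+2}^\top}{h_{k+2}}+S_{k+2}w_{k+2}w_{k+2}^\top.\tag{13}$$
*The $\nu_i$ vanish outside the mountains, and the sum of $|\nu_i|$ over mountain $m$ is at most $5T_m^{-3}$. In particular, $|\mu_k-1|\le C\Lambda^{-3}$.*

*Proof.* We proceed by induction on $k$, maintaining $\mu_i\in[0.99,1.01]$. Write
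$$S=S_{k+1},\quad\delta=\delta_k,\quad\xi=\xi_k,\quad a=a_{k+2},\quad v=\mu_k/b_k,\quad\nu=\nu_{k+2}.$$
In the basis $(z_{k+2},w_{k+1})$, the left side of (13) is the positive definite matrix
$$M=\frac1\delta\begin{pmatrix}v^2&v\xi\\v\xi&S\delta+\xi^2\end{pmatrix}.$$
In the same basis, $w_{k+2}=(\nu,1)$ and $g_{k+2}=(\omega,a)$, where $\omega=\mu_{k+1}+\xi_{k+1}\nu$. If $|\nu|\le1/4$, then $\omega\ge1/2$ and these two vectors are independent.

A decomposition (13) with positive coefficients exists if the two vectors are orthogonal with respect to $M^{-1}$. This condition reads
$$\nu=\frac{v\xi+(a/\omega)(v\xi\nu-v^2)}{S\delta+\xi^2}.\tag{14}$$
Put $\chi_k=(|\xi_k|/|b_k|+b_k^{-2})/\delta_k$. For $|\nu|\le1/4$, the right side of (14) is continuous and has absolute value at most $5\chi_k/S$. Thus, if $5\chi_k/S\le1/4$, the intermediate value theorem gives a solution with
$$|\nu_{k+2}|\le5\chi_k/S_{k+1}.$$
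The first diagonal entry of (13) gives $\omega^2/h_{k+2}\le v^2/\delta$. The second then gives
$$S_{k+2}=S_{k+1}+\frac{\xi_k^2}{\delta_k}-\frac{a^2}{h_{k+2}}\ge S_{k+1}+\frac{\xi_k^2}{\delta_k}-17\chi_k.\tag{15}$$

If $a_k=a_{k+1}=a_{k+2}=0$, we simply take $\nu=0$, and $S_{k+2}=S_{k+1}$. Otherwise $k$ and $k+2$ lie in a common mountain $m$, and we bound $\chi_k$ as follows.

- In its dips, $|b_k|\ge1/T_m$ and $\delta_k\ge\ell_m^{-2}/10$, so $\chi_k\le20\ell_m^2T_m^2$. There are at most $10\ell_m$ such indices.
- On its plateau, $b_k\ge K_m^3$, so $\chi_k\le2K_m^{-2}$.

The sum of these $\chi_k$ is therefore at most $T_m^4$.

Suppose that $S\ge2T_m^7$ on entering mountain $m$. By (15), $S\ge T_m^7$ throughout the mountain. Hence (14) is solvable at every step, and $\sum|\nu_i|\le5T_m^{-3}$. The total change in $\mu$ over the mountain is at most $10T_m^{-3}$. Each plateau index has $\xi_k^2/\delta_k=1$, so on leaving the mountain $S\ge K_m\ge2T_{m+1}^7$. This closes the induction. ∎

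Let $\sigma_k\in\mathbb R^3$ have planar part $\lambda_k/\mu_k$, with third coordinate determined by $\sigma_k^\top w_k=0$. Then
$$\sigma_k^\top w_{k+1}=0,\qquad\sigma_k^\top g_k=-1,\qquad\sigma_k^\top g_{k+1}=0.$$
Set $x_0=0$, $x_{k+1}=x_k+\delta_k\sigma_k$, and $h_i=\|z_i\|^2/L$ for $i=0,1$. Since $g_0,g_1,w_1$ are orthogonal, the identity
$$B_k=\frac{g_kg_k^\top}{h_k}+\frac{g_{k+1}g_{k+1}^\top}{h_{k+1}}+S_{k+1}w_{k+1}w_{k+1}^\top$$
holds for $B_0=LI$. Lemma 2.3 and (13) propagate it to every $k$. Thus the points $x_k$ and vectors $g_k$ satisfy the BFGS recursion with exact steps.

### 4.3 Recovering the function

**Lemma 4.5 (Interpolation inequalities).** *For all $p<q$, the quantities in (3) satisfy*
$$\min\{P_{pq},Q_{pq}\}\ge\frac1{10}\sum_{k=p}^{q-1}\delta_k,\qquad\|g_p-g_q\|^2\le C\min\{P_{pq},Q_{pq}\}.$$

*Proof.* By (11),
$$\sigma_k^\top g_j=\frac{\mu_j}{\mu_k}\lambda_{kj}\pm\frac{a_j}{\mu_k}\sum_i\nu_i\lambda_{ki}.\tag{16}$$
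The sum is over $k<i\le j$ with the plus sign, or over $j<i\le k$ with the minus sign.

If $a_j\ne0$, let $e_{kj}$ be the contribution to (16) from mountains earlier than the one containing $j$. Otherwise let $e_{kj}=0$. Note that $e_{kj}=0$ whenever $j\le k$. By Lemmas 4.3(4) and 4.4, and because $\sum_mT_m^{-2}\le\Lambda^{-2}$,
$$|\sigma_k^\top g_j-\lambda_{kj}-e_{kj}|\le0.01(1+|\lambda_{kj}|).\tag{17}$$

*The sum $P_{pq}$.* If $\lambda_{kp}\le-0.9$, then term $k$ is at least $0.4\delta_k|\lambda_{kp}|$. By Lemma 4.3, the only exceptions have $k=o+2$ and $p\le o$. Such a term is at least $-0.17\beta_n|\lambda_{k-1,p}|$. Together with term $k-1$, it contributes at least $0.2\beta_n\ge(\delta_{k-1}+\delta_k)/10$.

Hence $P_{pq}\ge\frac1{10}\sum\delta_k$. If $[p,q)$ contains a complete dip, its type-3 term also gives $P_{pq}\ge\Lambda/10$, by Lemma 4.3(3) and (7).

*The sum $Q_{pq}$.* First omit the $e_{kq}$, and write $\lambda^+=\max\{\lambda,0\}$. If $\lambda_{kq}\ge-0.1$, then term $k$ is at least $\delta_k(0.38+0.99\lambda_{kq}^+)$. The only exceptions have $k=o+2$ and $q>o+4$. Such a term is at least $0.49\delta_k-0.101\beta_n\lambda_{k+1,q}$, and term $k+1$ is present in the sum. Consequently,
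$$Q_{pq}\ge0.38\sum_k\delta_k+0.88\sum_{k\text{ of type }3}\delta_k\lambda_{kq}^+-\sum_k\delta_k|e_{kq}|,\tag{18}$$
where all sums are over $[p,q)$.

Suppose that the last sum is nonzero. Then $q$ lies in a mountain $m\ge2$ with $a_q\ne0$, and $p$ precedes the end of mountain $m-1$. By Lemma 4.3(5), this sum is at most $Cr_{n_{m-1}}^{-3}$.

Consider dip $n=n_m-\ell_m-1$, which directly precedes mountain $m$. It lies in $[p,q)$, with $q>o+4$ and $\rho_q\ge r_{n+1}$. More than $\Lambda/2$ level reductions occur between mountain $m-1$ and this dip, so $r_n\le r_{n_{m-1}}^{120}$. By Lemma 4.3(3) and (6), its type-3 index satisfies
$$\delta_k\lambda_{kq}\ge\frac{\beta_nE_n}3\ge\frac\Lambda3\,r_n^{-1/40}\ge\frac\Lambda3\,r_{n_{m-1}}^{-3}.$$
For large $\Lambda$, the last sum in (18) can therefore be dropped if $0.88$ is replaced by $0.5$. In particular, $Q_{pq}\ge0.38\sum\delta_k$.

Now suppose that $[p,q)$ contains two complete dips. Let $n$ be the last dip with $o+4<q$. Then $o+3\ge p$ and $\rho_q\ge r_{n+1}$. Lemma 4.3(3) and (7) give $Q_{pq}\ge\Lambda/10$.

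*Gradient differences.* By (10), (11) and Lemma 4.4, $\|w_k\|$ and $\|g_k\|$ are at most $C$. This proves the second claim when $[p,q)$ contains two complete dips.

Otherwise $[p,q)$ contains at most ten dip indices and meets at most one plateau. The net change of height along any part of plateau $m$ is at most $1/K_m$. With $\bar\delta=\max_{p\le k<q}\delta_k$, we obtain $|a_q-a_p|\le C\bar\delta^{1/2}$. By (10), $\|z_i\|\le C\bar\delta^{1/2}$ for $p\le i\le q$. The identity
$$g_q-g_p=\mu_qz_q-\mu_pz_p+(a_q-a_p)w_q+a_p\sum_{p<i\le q}\nu_iz_i$$
then gives $\|g_q-g_p\|^2\le C\bar\delta$, which completes the proof. ∎

*Proof of Theorem 4.1.* Put $f_k=\frac12\sum_{i\ge k}\delta_i>0$. By Lemma 4.5, we can apply Lemma 2.2 with a smoothness constant $L_0$ independent of $L$. Doubling $L_0$ ensures that $\inf_{q\ne p}\Gamma_{pq}>0$ for every $p$. Let $\tilde f$ be the resulting interpolant.

Each $x_{k+1}$ is the unique minimizer of $\tilde f$ on its search line, because $\sigma_k^\top g_j$ takes both signs. It is negative for $j=k$. When $a_j=0$, (16) shows that it has the sign of $\lambda_{kj}$. By (9), this sign is positive for large $j$ if $\theta_k>0$, and for $j=0$ if $\theta_k<0$.

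We next make the minimum attained. The gradients are bounded, $f_k\to0$, and $\|g_k\|\ge1$ on every plateau. Hence $-C\le\inf\tilde f\le-1/(2L_0)$. Put $\tau=1/(4L_0)$ and
$$f=\psi\circ\tilde f,\qquad\psi(v)=\begin{cases}v,&v\ge0,\\ v+v^2/(2\tau),&-\tau\le v\le0,\\-\tau/2,&v\le-\tau.\end{cases}$$
The function $f$ is convex and attains its minimum. It agrees with $\tilde f$ along every search line.

On $\{\tilde f\le0\}$ we have $\|\nabla\tilde f\|^2\le2L_0|\inf\tilde f|\le C$. Therefore $\nabla f$ is Lipschitz with a constant $L_1\le L_0+C/\tau$, a bound independent of $L$. Choose $L$ larger than this bound and than $2T_1^7$. The constructed sequence is then the exact-line-search BFGS run on the $L$-smooth function $f$ from $B_0=LI$. Since $f_k-f_{k+1}=\delta_k/2$, it satisfies (A) and (W).

Finally, suppose that $k-1$ lies in dip $n$ or on the plateau directly after it. Only dip indices can have $\|g_i\|<1$, so $N_1(k)\le4n$. If $n\le n_1$, this is at most $8\Lambda$. Otherwise $n_m<n\le2n_m$ for some $m$, and $k\ge K_m\ge1.1^{n/2}$. In that case $4n\le84\log k$. ∎

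## 5 The planar case

For exact steps, the dimension in Theorem 4.1 cannot be lowered.

**Proposition 5.1.** *Let $f:\mathbb R^2\to\mathbb R$ be convex, $L$-smooth and bounded below. Every infinite BFGS run whose steps are exact and satisfy (A) has $g_k\to0$.*

*Proof.* Exact steps satisfy (W). Lemma 2.1 gives $\|y_k\|^2\le L\delta_k\to0$, and Theorem 3.1 gives $\liminf\|g_k\|=0$.

Suppose that $\|g_p\|\ge\varepsilon>0$ for infinitely many $p$. Choose such a $p$ with $32L\sum_{k\ge p}\delta_k<\varepsilon^2$. Then $\|y_k\|\le\varepsilon/4$ for all $k\ge p$. Let $q>p$ be the first index with $\|g_q\|<\|g_p\|/2$. Put $\pi_k=-g_p^\top s_k/\delta_k$, so that $\pi_p=1$.

For $k>p$, the secant equation and exactness give $y_{k-1}^\top s_k=s_{k-1}^\top B_ks_k=0$. Thus $(g_k,y_{k-1})$ and $(-s_k/\delta_k,\ s_{k-1}/\delta_{k-1})$ are dual bases of $\mathbb R^2$, and
$$g_p=\pi_kg_k-\pi_{k-1}y_{k-1}.$$
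For $p<k<q$, this implies $|\pi_k|\le2+|\pi_{k-1}|/2$, and hence $|\pi_k|\le4$. By (1) and (A),
$$\frac{\varepsilon^2}{8L}\le\frac{\|g_p-g_q\|^2}{2L}\le-g_p^\top(x_q-x_p)\le4\sum_{k\ge p}\delta_k,$$
contradicting the choice of $p$. ∎

This convergence is not uniform. The next example also shows that the constant in Theorem 3.1 must depend on the run.

**Proposition 5.2 (A single small gradient).** *Let $L=4$. For every integer $T\ge2$, there is a convex $L$-smooth function on $\mathbb R^2$ with $\Delta_0\le7/2$ for which BFGS from $B_0=LI$ admits $T$ exact steps satisfying (A) and (W), with*
$$\|g_k\|^2\ge2\ge L\Delta_0/7\qquad\text{for all }0\le k\le T\text{ except }k=1.$$

*Proof.* Apply (4) with $\rho_0=1$, $\rho_1=\eta$ and $\rho_k=(1+1/(4T))^{k-2}$ for $k\ge2$, where $\eta>0$ is small. Set
$$g_k=z_k,\qquad\sigma_k=\lambda_k,\qquad\delta_0=1,\qquad\delta_1=4,\qquad\delta_k=1/T\quad(k\ge2).$$
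Put $h_i=\|z_i\|^2/L$ for $i=0,1$, and $h_{k+2}=b_k^2\delta_k$. By (5) and Lemma 2.3, these data satisfy the BFGS recursion with $B_k=z_kz_k^\top/h_k+z_{k+1}z_{k+1}^\top/h_{k+1}$ and $B_0=LI$.

Consider indices up to $T$. We have $1\le\rho_k\le4/3$ for $k\ne1$, and
$$\varphi_1>\varphi_0=-1>\varphi_2>\varphi_3>\cdots.$$
As $\eta\to0$, $z_1\to0$ and $z_k\to\rho_k(1,-1)$ for $k\ge2$. For small $\eta$, (5) gives:

- $\lambda_{kj}\ge0$ for $1\le k<j$, and $\lambda_{0j}\ge-2$ for all $j$;
- $\lambda_{kj}\le-3/4$ for $j\le k$ with $j\ne1$, and $\lambda_{k1}<0$ for $k\ge1$.

If $p\in\{0,1\}$, substitution into (3) gives $P_{pq},Q_{pq}\ge1/2$, while $\|g_p-g_q\|^2<4$. If $p\ge2$, it gives $P_{pq},Q_{pq}\ge(q-p)/(4T)$. In that case $|\rho_q-\rho_p|\le(q-p)/(3T)$, so $\|g_p-g_q\|^2<(q-p)/(4T)$ for small $\eta$.

Lemma 2.2 therefore applies with $L=4$, and
$$\Delta_0=\max_{k\le T}\big(f_0-f_k+\|g_k\|^2/8\big)\le3+\tfrac12.$$
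For $k\ne1$, we have $\|g_k\|^2=\rho_k^2(1+\varphi_k^2)\ge2$. ∎

## 6 Conclusion

For smooth convex functions that are bounded below, the worst-case number of nearly stationary BFGS iterates among the first $k$ grows like $\log k$. This order is attained in dimension three, with $B_0=LI$ and exact Armijo–Wolfe steps. Without a further assumption, such as a bounded initial sublevel set, the minimum in the bound of [6] cannot be replaced by the last value, the mean or the median of the gradient norms. Whether the gradients can fail to vanish in the plane under inexact steps is not settled here.

## Acknowledgments

The potential function is due to Byrd and Nocedal [2], and the first estimate in (2) is taken from [6]. Prescribing an orbit and then fitting a function to it is the method of the nonconvex counterexamples in [3, 4, 5, 8, 11]. The relation in (5) is the classical conjugacy relation for exact steps in the plane, used for example in [3, 5]. The splitting in Lemma 2.3 is standard; see, for example, [13, Lemma 1].
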